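\documentclass[11pt]{article}

\usepackage[left=2.2cm,right=2.2cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,stmaryrd,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\ord}{\mathrm{ord}}
\newcommand{\LFP}{\mathrm{LFP}}
\newcommand{\GFP}{\mathrm{GFP}}
\newcommand{\HFL}{\mathsf{HFL}}
\newcommand{\Mod}{\mathrm{Mod}}
\newcommand{\B}{\mathbb{B}}
\renewcommand{\S}{\mathbb{S}}
\newcommand{\two}{\mathbf{2}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\suc}{\mathrm{succ}}
\newcommand{\eps}{\varepsilon_0}
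\newcommand{\nx}{\mathord{\triangleright}}
\newcommand{\sem}[1]{\llbracket #1 \rrbracket}
\newcommand{\new}{\mathsf{new}\,}
\newcommand{\iter}{\mathsf{it}}
\allowdisplaybreaks

\title{Model checking ordinal-valued higher-order modal\\ fixed-point logic: a threshold at $\varepsilon_0$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider coalgebraic higher-order modal fixed-point logic whose truth values are the ordinals up to $\alpha$, and whose modalities include the successor and are effectively built from minimum, maximum and successor. We prove that model checking on finite coalgebras, with no restriction on order or fixed-point alternation, is decidable if and only if $\alpha$ is finite or $\alpha \geq \varepsilon_0$. The classification extends to any monotone map on any complete lattice in place of the successor. Decidability rests on an ordinal analysis: the value of a sentence of order $k \geq 1$ is either the top element or smaller than a tower of $k+1$ copies of $\omega$, and this bound is optimal.
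\end{abstract}

\tableofcontents

\section{Introduction}

The higher-order modal fixed-point logic (HFL) of \citet{VV} adds simply-typed functions, and their least and greatest fixed points, to the modal $\mu$-calculus. On a finite transition system every type denotes a finite lattice, so model checking is decidable by direct evaluation; \citet*{ALS} determined its complexity. \citet*{TBG} recently gave HFL a semantics in coalgebras, with truth values in an arbitrary complete lattice, and asked which instances have a decidable model-checking problem (their Question~4.2). They point to two answers. The original logic is decidable, and the probabilistic logic of \citet*{MKT} is not. They also describe a third instance (their Example~2.9), in which the truth values form the ordinal $\omega+1$ and each transition adds one.

We settle the third instance, together with its analogue on every ordinal $\alpha + 1 = \{\beta : \beta \leq \alpha\}$:
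\begin{center}
\emph{model checking is decidable if and only if $\alpha < \omega$ or $\alpha \geq \eps$.}
\end{center}
Here $\eps$ is the supremum of the towers $\theta_0 \coloneqq \omega$ and $\theta_{k+1} \coloneqq \omega^{\theta_k}$. So decidability is lost when the lattice becomes infinite, and returns when it becomes tall enough. For $\alpha \geq \eps$ direct evaluation is of no use. A fixed-point iteration can take $\alpha$ steps, and it is undecidable whether the value of a sentence is finite. Nevertheless one can decide whether it is the top element.

The main result, Theorem~\ref{thm:main}, applies to any complete lattice, provided that the modalities include one monotone map $g$ and are effectively built from $g$ and the lattice operations. Model checking is then undecidable exactly when the iteration of $g$ from $\bot$ first reaches $\top$ at a stage in $[\omega, \eps)$. Both directions extend further, to a sufficient condition for decidability and to a necessary condition which holds for arbitrary modalities (Propositions~\ref{prop:sufficient} and~\ref{prop:necessary}). The proofs attach to each sentence and state a \emph{rank}, an ordinal or $\infty$, which does not depend on the lattice. For $k \geq 1$, the ordinal ranks of sentences of order at most $k$ turn out to be exactly the ordinals below $\theta_k$, and rank $\infty$ is detected by a two-valued sentence of the same order.

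The closest earlier results concern recursion schemes. \citet{BE} and \citet{BC} bounded the ordinals defined by first-order schemes and by safe higher-order schemes, respectively, by towers of $\omega$. At the threshold $\omega$, unboundedness along branches is decidable for all schemes \citep{CPSW}, and acceptance by alternating B-automata is decidable for safe schemes \citep{BCCP}. Our setting has no safety restriction, and allows both lattice operations together with nested least and greatest fixed points of discontinuous functionals.

Several of our tools are borrowed. Passing each argument twice adapts the treatment of priorities by \citet{KO}, \citet{GM} and \citet{SW}. The lower bound on ranks reads the successor as the modality of \citet{Nakano} and uses step-indexing \citep{AM}. The upper bound ends with the normalisation of infinite terms due to \citet{Tait}; see \citet{XS} for related tower bounds in System~T. Describing ordinals by iteration at higher types is classical \citep{Aczel,Danner}. \citet{Uezato} simulates counters in unsafe schemes by storing names in closures. Those names cannot be compared, whereas ours come with an order test. The two steps which we believe to be new are the elimination of alternating fixed points in Lemma~\ref{lem:approx} and the construction of this test in Lemma~\ref{lem:new}.

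\section{Syntax and semantics}

We recall the logic $\HFL^\B_\Mod$ from \citet[Section~2]{TBG}. Its parameters are a set functor $F$, a complete lattice $\B$, and a set $\Mod$ of \emph{modalities}. An $n$-ary modality is a family of monotone maps $\heartsuit_S \colon (\B^S)^n \to \B^{FS}$, natural in $S$. Types and formulas are given by
\[
\tau \Coloneqq \bullet \mid \tau \to \tau, \qquad
\varphi \Coloneqq \top \mid \bot \mid X \mid \varphi \land \varphi \mid \varphi \lor \varphi \mid \heartsuit(\varphi, \dots, \varphi) \mid \lambda X^\tau.\varphi \mid \varphi\varphi \mid \mu X^\tau.\varphi \mid \nu X^\tau.\varphi.
\]
Formulas are simply typed, and the lattice connectives and modalities act at type $\bullet$. A \emph{sentence} is a closed formula of type $\bullet$. We put $\ord(\bullet) \coloneqq 0$ and $\ord(\tau \to \upsilon) \coloneqq \max(\ord(\tau)+1, \ord(\upsilon))$. The \emph{order} of a formula is the largest order of the type of a subformula. Unlike \citet{TBG}, we count open subformulas too.

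In a coalgebra $\S = (S, \sigma \colon S \to FS)$, the type $\bullet$ denotes $S^\B_\bullet \coloneqq \B^S$, and $\tau \to \upsilon$ denotes the complete lattice $S^\B_{\tau \to \upsilon}$ of all monotone maps $S^\B_\tau \to S^\B_\upsilon$. Joins and meets are computed pointwise. A modality denotes the map $\heartsuit^\S(h_1, \dots, h_n) \coloneqq \heartsuit_S(h_1, \dots, h_n) \circ \sigma$, the binders $\mu$ and $\nu$ denote least and greatest fixed points ($\LFP$ and $\GFP$), and the other constructs have their usual meaning. The \emph{model-checking problem} asks, given a finite coalgebra $\S$, a state $s$ and a sentence $\varphi$, whether $\sem{\varphi}^\B_\S(s) = \top$. The modalities and coalgebras admitted as inputs are assumed to have finite descriptions.

\begin{definition}
A \emph{scale} is a pair $(\B, g)$ of a complete lattice and a monotone map $g \colon \B \to \B$. Its \emph{iterates} are $g_0 \coloneqq \bot$, $g_{\beta+1} \coloneqq g(g_\beta)$, and $g_\beta \coloneqq \sup_{\gamma<\beta} g_\gamma$ for limit ordinals $\beta$. Its \emph{height} $\|g\|$ is the least ordinal $\alpha$ with $g_\alpha = \top$. If there is none, we put $\|g\| \coloneqq \infty$, which is larger than every ordinal.
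\end{definition}

The iterates increase and eventually reach $\LFP(g)$. The main example is the lattice $\alpha+1$ with the map $\suc_\alpha(\beta) \coloneqq \min(\beta+1, \alpha)$, which has height $\alpha$.

\begin{definition} \label{def:polynomial}
A \emph{polynomial} is a finite expression built from variables with $\bot$, $\top$, $\land$, $\lor$ and a unary symbol $\nx$. In a scale $(\B, g)$, a polynomial $p$ defines a function $p^g$ by reading $\nx$ as $g$. The set $\Mod$ is \emph{$g$-polynomial} if, from an $n$-ary $\heartsuit \in \Mod$, a finite coalgebra $\S$ and a state $s$, one can compute a polynomial $p$ in variables $x_{i,t}$, for $1 \leq i \leq n$ and $t \in S$, such that
\[
\heartsuit^\S(h_1, \dots, h_n)(s) = p^g\big((h_i(t))_{i,t}\big) \quad \text{for all } h_1, \dots, h_n \in \B^S.
\]
It \emph{realises $g$} if some unary modality denotes $g$ on some one-state coalgebra.
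\end{definition}

\begin{example} \label{ex:trees}
Let $FS \coloneqq (S \times S) + S + 1$ and $\B \coloneqq \alpha+1$. Let $\langle\mathtt{left}\rangle_S(h)$ send $(s_1,s_2)$ to $\suc_\alpha(h(s_1))$, send $s$ to $\suc_\alpha(h(s))$, and send the element of $1$ to $0$. Define $\langle\mathtt{right}\rangle$ symmetrically. These modalities are $\suc_\alpha$-polynomial, and they realise $\suc_\alpha$ on a single state with a loop. This remains true if we add $\Box$ and $\Diamond$, which take the minimum and maximum over the successors. The case $\alpha = \omega$ is Example~2.9 of \citet{TBG}. \qed
\end{example}

Polynomial modalities can be compiled into a language which mentions neither $F$ nor $\B$.

\begin{definition}
The \emph{core formulas} over a finite set $S$ are formed like the formulas above, with unary operators $\nx$ and $\langle s,t\rangle$, for $s,t \in S$, in place of modalities. Their semantics $\sem{-}^g$ in a scale $(\B,g)$ interprets $\nx h$ as $g \circ h$, and $\langle s,t\rangle h$ as the function with value $h(t)$ at $s$ and $\bot$ elsewhere.
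\end{definition}

We write $\sem{-}^\alpha$ for the semantics in $(\alpha+1, \suc_\alpha)$, and $\sem{-}^\id$ for the semantics in $\two \coloneqq \{0,1\}$ with the identity map. The semantics in a finite scale is computable.

Suppose that $\Mod$ is $g$-polynomial and $\S$ is finite. Let $p_s$ be the polynomial for $\heartsuit$ at $s$, and replace $\heartsuit(\varphi_1, \dots, \varphi_n)$ recursively by $\bigvee_{s \in S} \langle s,s\rangle\, p_s[\langle s,t\rangle\varphi_i / x_{i,t}]$. This effectively turns a sentence $\varphi$ into a core sentence $\varphi^\S$, of no greater order, with
\begin{equation} \label{eq:core}
\sem{\varphi}^\B_\S = \sem{\varphi^\S}^g.
\end{equation}

\begin{lemma} \label{lem:relation}
Let $(\B,g)$ and $(\B',g')$ be scales. Let $R \subseteq \B \times \B'$ be closed under all joins, all meets, and $g \times g'$. Then $(\sem{\varphi}^g(s), \sem{\varphi}^{g'}(s)) \in R$ for every core sentence $\varphi$ and state $s$.
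\end{lemma}
\begin{proof}
Relate elements of type $\bullet$ if $R$ relates them at every state. Relate functions if they send related arguments to related results. At each type this relation is closed under all joins and meets. By induction on formulas, related environments give related values. In the case of a fixed point, the transfinite iterates of two related maps, starting from $\bot$ or from $\top$, are related at every stage, and both have converged at a sufficiently large stage.
\end{proof}

\begin{proposition} \label{prop:rank}
For every core sentence $\varphi$ and state $s$ there is a unique \emph{rank} $|\varphi|_s$, which is an ordinal or $\infty$, such that in every scale $(\B,g)$,
\[
\sem{\varphi}^g(s) = g_\beta \ \text{ if } |\varphi|_s = \beta < \infty, \qquad \sem{\varphi}^g(s) \geq \LFP(g) \ \text{ if } |\varphi|_s = \infty.
\]
In particular, $\sem{\varphi}^\alpha(s) = \min(|\varphi|_s, \alpha)$.
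\end{proposition}
\begin{proof}
For any $\alpha$, Lemma~\ref{lem:relation} applies to the relation $\{(\beta, g_\beta) : \beta < \alpha\} \cup \{(\alpha, y) : y \geq g_\alpha\}$ between $(\alpha+1, \suc_\alpha)$ and $(\B,g)$. So if $\sem{\varphi}^\alpha(s) = \beta < \alpha$ for some $\alpha$, then $\beta$ is a rank. Otherwise $\sem{\varphi}^g(s) \geq g_\alpha$ for all $\alpha$, and $\infty$ is a rank. The last assertion is the case $g = \suc_\alpha$, and it implies uniqueness.
\end{proof}

\section{Bounding the ranks} \label{sec:bound}

Fix a finite set $S$. We first define the two-valued sentence which detects rank $\infty$. A recursion which passes through $\nx$ infinitely often should count as true, whether it is a least or a greatest fixed point. A function may apply $\nx$ to its argument, so this cannot be read off the syntax. We therefore pass each argument twice, and use the second copy underneath $\nx$.

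Call the original variables \emph{plain}, and give each plain variable $X$ a fresh companion $X^\flat$. Let $M^\flat$ be the result of substituting $X^\flat$ for each free plain variable $X$ of $M$. Then $\sem{M^\flat}\rho = \sem{M}\rho^\flat$, where the environment $\rho^\flat$ sends both $X$ and $X^\flat$ to $\rho(X^\flat)$.

\begin{definition}
Put $\bullet^* \coloneqq \bullet$ and $(\tau \to \upsilon)^* \coloneqq \tau^* \to \tau^* \to \upsilon^*$. For a context $\Gamma$, let $\Gamma^*$ contain $X : \tau^*$ and $X^\flat : \tau^*$ for each $X : \tau$ in $\Gamma$. A core formula $\Gamma \vdash \varphi : \tau$ is translated to a core formula $\Gamma^* \vdash \varphi^* : \tau^*$ as follows. The translation fixes variables, $\top$ and $\bot$, it commutes with $\land$, $\lor$ and $\langle s,t\rangle$, and
\begin{align*}
(\nx\varphi)^* &\coloneqq \nx(\varphi^*)^\flat, \qquad
(\lambda X.\varphi)^* \coloneqq \lambda X.\lambda X^\flat.\varphi^*, \qquad
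(\varphi\psi)^* \coloneqq \varphi^*\,\psi^*\,(\psi^*)^\flat, \\
(\xi X.\varphi)^* &\coloneqq (\xi X.\varphi^*)\big[\,\nu X^\flat.(\xi X.\varphi^*)^\flat \,/\, X^\flat\,\big] \qquad \text{for } \xi \in \{\mu,\nu\}.
\end{align*}
\end{definition}

The translation preserves order. When $\xi X.\varphi$ is understood, we write $\Phi_\rho(c) \coloneqq \sem{\xi X.\varphi^*}^\id\rho[X^\flat \mapsto c]$. The last clause then says that
\begin{equation} \label{eq:fix}
\sem{(\xi X.\varphi)^*}^\id\rho = \Phi_\rho\big(\GFP(\Phi_{\rho^\flat})\big).
\end{equation}

\begin{example} \label{ex:omega}
The sentence $\mu X.\nx X$ has rank $\infty$, and its translation has value $1$. The sentence
\[
\Omega \coloneqq \big(\mu G^{\bullet\to\bullet}.\lambda X^\bullet.(X \lor G(\nx X))\big)\bot
\]
has rank $\omega$, since on ordinals the fixed point adds $\omega$ to its argument. The translated body is $\lambda X.\lambda X^\flat.(X \lor G(\nx X^\flat)(\nx X^\flat))$. Its least fixed point over $\two$ is binary disjunction, so $\Omega^*$ has value $0$. \qed
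\end{example}

\begin{proposition} \label{prop:lower}
If $\varphi$ is a core sentence and $\sem{\varphi^*}^\id(s) = 1$, then $|\varphi|_s = \infty$.
\end{proposition}
\begin{proof}
Fix an ordinal $\alpha$. For $\beta \leq \alpha$ we define a relation $\sqsubseteq_\beta$ between $S^\two_{\tau^*}$ and $S^{\alpha+1}_\tau$, by induction on $\tau$. We write $c \sqsubseteq_{<\beta} x$ if $c \sqsubseteq_\delta x$ for all $\delta < \beta$.
\begin{itemize}
\item At type $\bullet$, let $a \sqsubseteq_\beta x$ if $x(t) \geq \beta$ for all states $t$ with $a(t) = 1$.
\item At a function type, let $a \sqsubseteq_\beta f$ if $a\,b\,c \sqsubseteq_\gamma f(x)$ whenever $\gamma \leq \beta$, $b \sqsubseteq_\gamma x$ and $c \sqsubseteq_{<\gamma} x$.
\end{itemize}
By induction on types, $\sqsubseteq_\beta$ is closed under all joins and meets of pairs, and $a \sqsubseteq_\beta x$ persists when $\beta$ decreases or $x$ increases. For environments, let $\rho \sqsubseteq_\beta \eta$ if $\rho(X) \sqsubseteq_\beta \eta(X)$ and $\rho(X^\flat) \sqsubseteq_{<\beta} \eta(X)$ for all $X$. This implies $\rho \sqsubseteq_\delta \eta$ and $\rho^\flat \sqsubseteq_\delta \eta$ for all $\delta < \beta$. We prove by induction on $\varphi$ that, for all $\beta$, $\rho$ and $\eta$,
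\[
\rho \sqsubseteq_\beta \eta \quad \text{implies} \quad \sem{\varphi^*}^\id\rho \sqsubseteq_\beta \sem{\varphi}^\alpha\eta.
\]
Note that this statement also gives $\sem{(\varphi^*)^\flat}^\id\rho \sqsubseteq_{<\beta} \sem{\varphi}^\alpha\eta$.

Variables, lattice connectives, $\langle s,t\rangle$ and abstraction are immediate, and application follows from the note. If $(\nx\varphi)^*$ has value $1$ at $t$, then the note gives $\sem{\varphi}^\alpha\eta(t) \geq \delta$ for all $\delta < \beta$, and so $\sem{\nx\varphi}^\alpha\eta(t) \geq \beta$.

Consider $\xi X.\varphi$. Let $f(x) \coloneqq \sem{\varphi}^\alpha\eta[X \mapsto x]$ and $p \coloneqq \sem{\xi X.\varphi}^\alpha\eta$. We claim that, for all $\beta$, $\rho$ and $c$,
\begin{equation} \label{eq:step}
\rho \sqsubseteq_\beta \eta \ \text{ and } \ c \sqsubseteq_{<\beta} p \quad \text{imply} \quad \Phi_\rho(c) \sqsubseteq_\beta p.
\end{equation}
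Put $e(a) \coloneqq \sem{\varphi^*}^\id\rho[X \mapsto a, X^\flat \mapsto c]$. If $a \sqsubseteq_\beta x$ and $x \geq p$, then $c \sqsubseteq_{<\beta} x$, so the inductive hypothesis gives $e(a) \sqsubseteq_\beta f(x)$. Iterate $e \times f$ transfinitely, upwards from $(\bot,p)$ if $\xi = \mu$ and downwards from $(\top,\top)$ if $\xi = \nu$. Every pair obtained lies in $\sqsubseteq_\beta$ and has second component at least $p$. The iteration converges to $(\Phi_\rho(c), p)$, which proves \eqref{eq:step}.

Now let $\rho \sqsubseteq_\beta \eta$ and $c \coloneqq \GFP(\Phi_{\rho^\flat})$. If $\delta < \beta$ and $c \sqsubseteq_{<\delta} p$, then \eqref{eq:step} for $\delta$ and $\rho^\flat$ gives $c = \Phi_{\rho^\flat}(c) \sqsubseteq_\delta p$. By induction on $\delta$ we get $c \sqsubseteq_{<\beta} p$. The case now follows from \eqref{eq:step} and \eqref{eq:fix}.

Taking $\beta = \alpha$, the sentence in the statement satisfies $\sem{\varphi}^\alpha(s) = \alpha$. As $\alpha$ was arbitrary, its rank is $\infty$.
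\end{proof}

For the converse we bound a formula from above by an infinite term without fixed points. The sharp bound on ranks depends on nesting infinite joins only boundedly often.

\begin{definition}
A \emph{term of degree $0$} is a core formula without $\mu$ and $\nu$. A \emph{term of degree $m+1$} is built by finitely many uses of the same formation rules, where we may also start from joins $\bigvee_{n<\omega} M_n$ of terms of degree $m$ with a common context and type. Joins denote suprema, and order is defined as for formulas. A term is \emph{exposed} if none of its free occurrences of plain variables lies inside an infinite join.
\end{definition}

A term of degree $m$ also has every larger degree. Substituting a term of degree $m'$ into one of degree $m$ gives a term of degree $m+m'$. It gives a term of degree $\max(m,m')$ if the variable being replaced does not occur inside an infinite join. We write $\bot$ and $\top$ also for the constant terms $\lambda\vec X.\bot$ and $\lambda\vec X.\top$ of higher type. The next lemma follows the method of \citet{Tait}.

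\begin{lemma} \label{lem:tait}
Let $k \geq 1$, and let $M$ be a closed term of type $\bullet$ and order at most $k$. If $\sem{M}^\id(s) = 0$, then $\sem{M}^{\eps}(s) < \theta_k$.
\end{lemma}
\begin{proof}
Call a well-founded, well-typed expression of type $\bullet$ \emph{long} if it is generated by
\begin{align*}
P &\Coloneqq \top \mid \bot \mid P \land P \mid P \lor P \mid \nx P \mid \langle s,t\rangle P \mid \textstyle\bigvee_{n<\omega} P_n \mid X A_1 \dots A_r \mid A_0 A_1 \dots A_r, \\
A &\Coloneqq \lambda X_1 \dots \lambda X_q.P,
\end{align*}
where $q, r \geq 0$, except that $r \geq 1$ in the last form of $P$. That form is a \emph{redex}, and its order is the order of the type of $A_0$. The \emph{children} of $P$ are the displayed long expressions and the bodies of the displayed $A_i$. The \emph{depth} $d(P)$ is the least ordinal greater than the depths of all children.

Let $M$ have degree $m$. Replace each join $\bigvee_n M_n$ of higher type by $\lambda\vec X.\bigvee_n M_n\vec X$, and $\eta$-expand fully. This preserves the degree, the order and the value in every scale, and the result is long. By induction on $m$, its depth is less than $\omega\cdot(m+1)$.

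If the bodies of $A_1, \dots, A_r$ have depth less than $\delta$, then $P[\vec A/\vec X]$ is long, and induction on $P$ gives
\begin{equation} \label{eq:subst}
d(P[\vec A/\vec X]) \leq \delta + d(P).
\end{equation}
Each redex created by this substitution has one of the $A_i$ as its head.

Suppose that all redexes of $P$ have order at most $j$, where $j \geq 1$. We construct, by induction on $P$, a long expression with the same values, with depth at most $3^{d(P)}$, and with all redexes of order less than $j$. First transform the children. Their new depths are less than $3^{d(P)}$, so we are done unless $P$ is a redex of order $j$. In that case there are finitely many children, so $d(P) = \gamma+1$ for some $\gamma$, and the new children have depth at most $3^\gamma$. Contract the redex by substituting all its arguments. Their types have order less than $j$, hence so do the redexes created. By \eqref{eq:subst} the result has depth at most $3^\gamma + 1 + 3^\gamma \leq 3^{\gamma+1}$.

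Apply this for $j = k, \dots, 1$. We have $3^{\omega\cdot(m+1)} = \omega^{m+1} < \theta_1$, and $\beta < \theta_i$ implies $3^\beta \leq \omega^\beta < \theta_{i+1}$. So we obtain a closed long expression $P$ without redexes, with the same values as $M$, such that $d(P) < \theta_k$. Such an expression contains no variables or abstractions. For these expressions, a direct induction shows that $\sem{P}^\id(t) = 0$ implies $\sem{P}^{\eps}(t) \leq d(P)$ at every state $t$.
\end{proof}

We next compare elements of $S^{\eps+1}_\tau$ with sequences in $S^{\eps+1}_{\tau^*}$. All sequences are indexed by $\omega$ and weakly increasing. The definition asks for continuity in the first copy of each argument only, because the successor is discontinuous at limit ordinals.

\begin{definition}
At type $\bullet$, a sequence $(a_n)$ \emph{covers} $x$ if $x \leq \sup_n a_n$. At a function type, $(a_n)$ \emph{covers} $f$ if $(a_n\,b_n\,c)$ covers $f(x)$ whenever both $(b_n)$ and the constant sequence $c$ cover $x$. A sequence of environments $(\rho_n)$ \emph{covers} $\eta$ if, for every $X$, the sequence $(\rho_n(X))$ covers $\eta(X)$, and the sequence $(\rho_n(X^\flat))$ is constant and covers $\eta(X)$.
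\end{definition}

The following facts are proved by induction on types.
\begin{enumerate}[label=(C\arabic*)]
\item The set of elements covered by a given sequence is downward closed and closed under all joins.
\item If each $a_n$ lies below some member of $(a'_n)$, then $(a'_n)$ covers everything that $(a_n)$ covers.
\item The constant sequence $\top$ covers everything.
\end{enumerate}
For (C2) at a function type, observe that $a_n\,b_n\,c \leq a'_m\,b_m\,c$ for all sufficiently large $m$.

\begin{lemma} \label{lem:approx}
For every core formula $\Gamma \vdash \varphi : \tau$ of order at most $k$ there are terms $\Gamma^* \vdash M_n : \tau^*$, for $n<\omega$, such that:
\begin{enumerate}[label=(\alph*)]
\item the $M_n$ are exposed, have a common degree, have order at most $k$, and increase with $n$ in every scale;
\item if $(\rho_n)$ covers $\eta$, then $(\sem{M_n}^{\eps}\rho_n)$ covers $\sem{\varphi}^{\eps}\eta$;
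\item $\sem{M_n}^\id \leq \sem{\varphi^*}^\id$ for all $n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given terms $M_n$ satisfying (a) and (b) for $\varphi$, put $M_\infty \coloneqq \bigvee_n M_n^\flat$. This term has no free plain variables. If $(\rho_n)$ covers $\eta$, then $(\rho_n^\flat)$ is constant and also covers $\eta$. So the value of $M_\infty$ in $\rho_n$ does not depend on $n$, and by (C2) the constant sequence $M_\infty$ again satisfies (a) and (b) for $\varphi$. If the $M_n$ satisfy (c), then $\sem{M_\infty}^\id \leq \sem{(\varphi^*)^\flat}^\id$.

We use induction on the formula. For a variable, $\top$ or $\bot$, take the formula itself. If $M_n$ and $N_n$ have been chosen for $\varphi$ and $\psi$, choose as follows:
\[
\begin{array}{c|c|c|c|c|c}
\varphi \land \psi & \varphi \lor \psi & \langle s,t\rangle\varphi & \nx\varphi & \lambda X.\varphi & \varphi\psi \\ \hline
M_n \land N_n & M_n \lor N_n & \langle s,t\rangle M_n & \nx M_\infty & \lambda X.\lambda X^\flat.M_n & M_n N_n N_\infty
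\end{array}
\]
The three conditions follow from the definitions and the previous paragraph. For conjunction we use that minimum commutes with suprema of increasing sequences of ordinals.

It remains to treat $\psi = \xi X^\tau.\varphi$, where $M_n$ has been chosen for $\varphi$. Let $h$ be the cardinality of $S^\two_{\tau^*}$. Suppose that $C$ is a term without free plain variables and that the constant sequence $C$ satisfies (a) and (b) for $\psi$. Write $M_n[P]$ for $M_n[P/X, C/X^\flat]$, and define terms $L_n = L_n(C)$ by
\begin{align*}
L_0 &\coloneqq \bot, & L_{n+1} &\coloneqq M_n[L_n] && \text{if } \xi = \mu, \\
L_{n,0} &\coloneqq \top, & L_{n,j+1} &\coloneqq M_n[L_{n,j}], \quad L_n \coloneqq L_{n,h} && \text{if } \xi = \nu.
\end{align*}
We claim that the $L_n$ satisfy (a) and (b) for $\psi$.

For (a), let the $M_n$ have degree $m$ and let $C$ have degree $m'$. Then $M_n[C/X^\flat]$ is exposed and has degree $m+m'$. In particular $X$ occurs in it only outside infinite joins. Hence all the terms just defined are exposed and have degree $m+m'$. Substitution preserves the bound on order, and monotonicity shows that the terms increase with $n$.

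For (b), let $(\rho_n)$ cover $\eta$, and put $f(x) \coloneqq \sem{\varphi}^{\eps}\eta[X \mapsto x]$ and $p \coloneqq \sem{\psi}^{\eps}\eta$. By (C1), the value of $C$ covers every $x \leq p$. So (b) for $\varphi$ gives:
\begin{equation} \label{eq:cover}
\text{if $x \leq p$ and $(\sem{P_n}^{\eps}\rho_n)$ covers $x$, then $(\sem{M_n[P_n]}^{\eps}\rho_n)$ covers $f(x)$.}
\end{equation}
If $\xi = \nu$, start from (C3) and apply \eqref{eq:cover} $h$ times with $x = p = f(p)$. If $\xi = \mu$, let $q$ be the greatest element which is at most $p$ and is covered by $(\sem{L_n}^{\eps}\rho_n)$. It exists by (C1). Then $f(q) \leq p$, and $f(q)$ is covered by $(\sem{L_{n+1}}^{\eps}\rho_n)$ by \eqref{eq:cover}, hence by $(\sem{L_n}^{\eps}\rho_n)$ by (C2). Thus $f(q) \leq q$, and so $q = p$. This proves the claim.

Now put $C_0 \coloneqq \top$ and $C_{i+1} \coloneqq \bigvee_n L_n(C_i)^\flat$. By (C3), the claim and the first paragraph, each $C_i$ is an admissible choice of $C$. We choose the terms $L_n(C_h)$ for $\psi$, and only (c) is left to check. Condition (c) for $\varphi$ gives
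\[
\sem{L_n(C)}^\id\rho \leq \Phi_\rho(\sem{C}^\id\rho).
\]
For $\xi = \mu$ this is an induction on $n$. For $\xi = \nu$ it holds because $h$ iterations from $\top$ reach the greatest fixed point of any monotone map on $S^\two_{\tau^*}$. Since $C_i$ has the same value in $\rho$ and $\rho^\flat$, we deduce $\sem{C_{i+1}}^\id\rho \leq \Phi_{\rho^\flat}(\sem{C_i}^\id\rho)$. Therefore $\sem{C_h}^\id\rho \leq \GFP(\Phi_{\rho^\flat})$, and \eqref{eq:fix} gives $\sem{L_n(C_h)}^\id\rho \leq \sem{\psi^*}^\id\rho$.
\end{proof}

\begin{theorem} \label{thm:gap}
Let $k \geq 1$, let $\varphi$ be a core sentence of order at most $k$, and let $s$ be a state. If $\sem{\varphi^*}^\id(s) = 1$, then $|\varphi|_s = \infty$. Otherwise $|\varphi|_s < \theta_k$.
\end{theorem}
\begin{proof}
The first assertion is Proposition~\ref{prop:lower}. For the second, take $M_n$ from Lemma~\ref{lem:approx} and put $M \coloneqq \bigvee_n M_n$. By (c) we have $\sem{M}^\id(s) = 0$. By (b) and Lemma~\ref{lem:tait},
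\[
\min(|\varphi|_s, \eps) = \sem{\varphi}^{\eps}(s) \leq \sem{M}^{\eps}(s) < \theta_k. \qedhere
\]
\end{proof}

\section{Comparing ranks with a fixed ordinal} \label{sec:compare}

In this section $S$ is a singleton, so we omit the state and the operator $\langle s,s\rangle$. We show that ranks cannot be effectively compared with any infinite ordinal below $\eps$.

We begin in the scale $\omega+1$. Fix $n<\omega$, and call a value \emph{small} if it is at most $n$. A disjunction is small when both disjuncts are, and a conjunction is small when at least one conjunct is. The logic has no operation which compares two values. A least fixed point can nevertheless guess a number together with a test for being at most that number.

\begin{definition}
Let $u \leq n$. A \emph{name of $u$} is a pair $(u,z)$, where $z$ is a monotone map on $\omega+1$ such that $z(y)$ is small if and only if $y \leq u$. A \emph{name variable} $N$ is a pair of variables $X_N : \bullet$ and $Z_N : \bullet \to \bullet$, which are abstracted and passed as arguments together. We abbreviate
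\begin{gather*}
(N < N') \coloneqq Z_{N'}(\nx X_N), \qquad (N \approx N') \coloneqq Z_{N'}X_N \lor Z_N X_{N'}, \\
\new N.\varphi \coloneqq \big(\mu Z_N.\lambda X_N.(X_N \lor \varphi)\big)\bot.
\end{gather*}
\end{definition}

These formulas do not depend on $n$. On names of $u$ and $u'$, the first is small exactly when $u<u'$, and the second exactly when $u = u'$.

\begin{lemma} \label{lem:new}
Fix values for the free variables of $\new N.\varphi$.
\begin{enumerate}
\item If $\new N.\varphi$ is small, then $\varphi$ is small when $N$ is some name of some $u \leq n$.
\item If $u \leq n$ and $\varphi$ is small whenever $N$ is a name of $u$, then $\new N.\varphi$ is small.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $f(x,z)$ for the value of $\varphi$ at $N = (x,z)$. Let $z$ be the least monotone map with $z(x) = x \lor f(x,z)$ for all $x$, so that $\new N.\varphi$ has value $z(0)$.

Suppose that $z(0)$ is small. Since $z(x) \geq x$, there is a largest $u$ for which $z(u)$ is small, and $u \leq n$. Then $(u,z)$ is a name of $u$, and $f(u,z) \leq z(u) \leq n$.

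For the second part, let $t(y) \coloneqq n$ for $y \leq u$ and $t(y) \coloneqq \omega$ otherwise. Then $(u,t)$ is a name of $u$, so $y \lor f(y,t) \leq u \lor f(u,t) \leq n$ for all $y \leq u$. Hence $t$ is a pre-fixed point, and $z(0) \leq t(0) = n$.
\end{proof}

A \emph{two-counter machine} has instructions numbered $1, \dots, r$. An instruction halts, or increments a counter and jumps to some $j$, or tests a counter. A test jumps to some $j$ if the counter is zero, and otherwise decrements it and jumps to some $l$. The run starts at instruction $1$ with both counters zero. It is undecidable whether the run halts \citep{Minsky}.

\begin{proposition} \label{prop:machine}
From a two-counter machine $\mathcal M$ one can compute a core sentence $\varphi_{\mathcal M}$ of order $3$ such that, for every $n<\omega$, we have $|\varphi_{\mathcal M}| \leq n$ if and only if $\mathcal M$ halts with no counter ever exceeding $n$.
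\end{proposition}
\begin{proof}
The sentence builds an increasing list of names, and then runs $\mathcal M$ with positions in this list as counter values. Below, $O, L, N, N_1, N_2, A, A'$ are name variables, and $E$ takes two names and returns $\bullet$. For a formula $\chi$, let $\chi_{(j)}$ be $\chi$ applied to $r$ arguments, of which the $j$th is $\bot$ and the others are $\top$. If instruction $i$ halts or concerns the first counter, put
\[
\mathsf{step}_i \coloneqq
\begin{cases}
\bot & \text{for a halt,} \\
\new N.(E\,N_1\,N \lor G_{(j)}\,N\,N_2) & \text{for an increment,} \\
\big((N_1 \approx O) \lor G_{(j)}\,N_1\,N_2\big) \land \new N.(E\,N\,N_1 \lor G_{(l)}\,N\,N_2) & \text{for a test.}
\end{cases}
\]
The second counter is treated symmetrically. Define
\begin{align*}
\mathsf{run} &\coloneqq \nu G.\lambda Q_1^\bullet \dots \lambda Q_r^\bullet.\lambda N_1.\lambda N_2.\textstyle\bigwedge_{i=1}^r (Q_i \lor \mathsf{step}_i), \\
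E^+ &\coloneqq \lambda A.\lambda A'.\big(E\,A\,A' \land ((A \approx L) \lor (A' \approx N))\big), \\
\mathsf{build} &\coloneqq \nu H.\lambda E.\lambda L.\big(\mathsf{run}_{(1)}\,O\,O \land \new N.((L<N) \lor H\,E^+\,N)\big), \\
\varphi_{\mathcal M} &\coloneqq \new O.\big(\mathsf{build}\,(\lambda A.\lambda A'.\top)\,O\big).
\end{align*}
The types of $E$ and $G$ have order $2$, and the type of $H$ has order $3$.

Fix $n$. Say that values of $(O,E,L)$ \emph{describe} a list $u_0 < \dots < u_m \leq n$ if $O$ is a name of $u_0$, $L$ is a name of $u_m$, and $E$ is small on names of $a$ and $a'$ exactly when $(a,a') = (u_i,u_{i+1})$ for some $i<m$. If $O$ is a name of $u_0$, then $(O, \lambda A.\lambda A'.\top, O)$ describes the one-element list $u_0$. If $(O,E,L)$ describes a list and $N$ is a name of $u > u_m$, then $(O,E^+,N)$ describes the list extended by $u$.

Suppose that $(O,E,L)$ describes $u_0 < \dots < u_m$, and that $N_1$ and $N_2$ are names of $u_{c_1}$ and $u_{c_2}$. We claim that $\mathsf{run}_{(i)}\,N_1\,N_2$ is small if and only if $\mathcal M$ halts from the configuration $(i,c_1,c_2)$ with no counter exceeding $m$. With these arguments the body of $\mathsf{run}$ evaluates to $\mathsf{step}_i$, which is small if instruction $i$ halts. Otherwise let $(i',d_1,d_2)$ be the next configuration. Lemma~\ref{lem:new} shows the following, whatever the value of $G$.
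\begin{itemize}
\item If $d_1,d_2 \leq m$ and $G_{(i')}$ is small on all names of $u_{d_1}$ and $u_{d_2}$, then $\mathsf{step}_i$ is small.
\item If $\mathsf{step}_i$ is small, then $d_1,d_2 \leq m$ and $G_{(i')}$ is small on some names of $u_{d_1}$ and $u_{d_2}$.
\end{itemize}
The first point gives the ``if'' part of the claim, by induction on the length of the run. The second gives the ``only if'' part for every stage of the descending iteration which defines $\mathsf{run}$, by transfinite induction. Nothing is small at the initial stage $\top$, and at limit stages we use that non-empty infima in $\omega+1$ are attained.

A second transfinite induction, on the stages of $\mathsf{build}$, shows that if $(O,E,L)$ describes a list and $\mathsf{build}\,E\,L$ is small, then $\mathcal M$ halts with counters at most $n$. Indeed, at a successor stage one of the two conjuncts is small. For the first we use the claim and $m \leq n$. For the second, Lemma~\ref{lem:new} gives an extension of the list on which the previous stage is small. One more use of Lemma~\ref{lem:new} shows that if $\varphi_{\mathcal M}$ is small, then $\mathcal M$ halts with counters at most $n$.

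Conversely, suppose that $\mathcal M$ halts with counters at most $n$. By downward induction on $m \leq n$, the formula $\mathsf{build}\,E\,L$ is small whenever $(O,E,L)$ describes $0<1<\dots<m$. For $m=n$ use the claim, and for $m<n$ use Lemma~\ref{lem:new} with $u = m+1$. The same lemma with $u=0$ shows that $\varphi_{\mathcal M}$ is small. Finally, $\varphi_{\mathcal M}$ is small exactly when $|\varphi_{\mathcal M}| \leq n$, by Proposition~\ref{prop:rank}.
\end{proof}

To pass from $\omega$ to larger ordinals, we use a sentence of rank $\gamma$ as an instruction to iterate $\gamma$ times.

\begin{lemma} \label{lem:arithmetic}
Let $\varphi$ and $\psi$ be core sentences with ordinal ranks $\beta \geq 1$ and $\gamma$. From $\varphi$ and $\psi$ alone one can compute a sentence of rank $\beta+\gamma$ and order at most $\max(\ord(\varphi), \ord(\psi))$, and a sentence of rank $\beta^\gamma$ and order at most $\max(\ord(\varphi), \ord(\psi)+1)$.
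\end{lemma}
\begin{proof}
Work in $\alpha+1$, where $\alpha$ exceeds both $\beta+\gamma$ and $\beta^\gamma$. Let $\chi$ and $\iota$ be formulas of type $\tau$, where $\chi$ has a distinguished variable $Y : \tau$. Obtain $\psi'$ from $\psi$ by replacing $\bullet$ by $\tau$ in all types, reading the lattice connectives pointwise at $\tau$, and recursively replacing each $\nx\zeta$ by $\chi[(\iota \lor \zeta)/Y]$. Put $\iter_\psi(Y.\chi, \iota) \coloneqq \iota \lor \psi'$. This formula has order at most $\max(\ord(\psi)+\ord(\tau), \ord(\chi), \ord(\iota))$.

Let $f$ and $x$ be the values of $\lambda Y.\chi$ and $\iota$, and suppose that $x \leq f(x)$. The value of $\psi'$ is the value of $\psi$ in the scale $(S^{\alpha+1}_\tau, g)$, where $g(y) \coloneqq f(x \lor y)$. By Proposition~\ref{prop:rank} it is $g_\gamma$. By induction on $\gamma$, the value $x \lor g_\gamma$ of $\iter_\psi(Y.\chi,\iota)$ is the $\gamma$th iterate of $f$ starting from $x$.

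So $\iter_\psi(Y.\nx Y, \varphi)$ has rank $\beta+\gamma$. For the power, let $a_\delta(x) \coloneqq \min(x+\delta, \alpha)$ and take $Y : \bullet\to\bullet$. The formula $\chi \coloneqq \lambda X.\iter_\varphi(Z.\,YZ,\, X)$ has value $a_{\delta\cdot\beta}$ when $Y$ has value $a_\delta$. The map $\delta \mapsto a_\delta$ preserves non-empty suprema, so $\iter_\psi(Y.\chi, \lambda X.\nx X)$ has value $a_{\beta^\gamma}$. Apply this formula to $\bot$.
\end{proof}

\begin{theorem} \label{thm:ranks}
For $k \geq 1$, the ordinals which are ranks of core sentences of order at most $k$ are exactly those below $\theta_k$.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:gap} gives one inclusion. We prove the other by induction on $k \geq 0$. Finite ordinals are ranks of sentences $\nx\cdots\nx\bot$. An ordinal below $\theta_{k+1}$ is a finite sum of powers $\omega^\gamma$ with $\gamma<\theta_k$. Now use Lemma~\ref{lem:arithmetic} and the order-$1$ sentence $\Omega$ of Example~\ref{ex:omega}.
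\end{proof}

\begin{theorem} \label{thm:undecidable}
Fix $k \geq 3$ and an ordinal $\alpha$ with $\omega \leq \alpha < \theta_{k-1}$. It is undecidable whether a one-state core sentence of order at most $k$ has rank at least $\alpha$.
\end{theorem}
\begin{proof}
Let $v$ be the rank of the order-$3$ sentence $(\varphi_{\mathcal M} \lor \nx\nx\bot) \land \Omega$. Then $2 \leq v < \omega$ if $\mathcal M$ halts, and $v = \omega$ otherwise. This settles the case $\alpha = \omega$.

Suppose that $\alpha > \omega$. Let $e(\beta) \coloneqq \omega^\beta$ and $\delta_{i,j} \coloneqq e^i(\omega^{\omega^j})$ for $i,j<\omega$. Then $\delta_{i,0} = \theta_i$ and $\sup_j \delta_{i,j} = \theta_{i+2}$. So we can fix $i \leq k-3$ and $j$ with $\delta_{i,j} < \alpha \leq \delta_{i,j+1}$. The ordinal $\omega^{j+1}$ is the rank of a sentence of order $1$. By Lemma~\ref{lem:arithmetic}, we can compute from $\mathcal M$ a sentence of order at most $3+i \leq k$ and rank $e^i(v^{\omega^{j+1}})$. If $v = \omega$, this rank is $\delta_{i,j+1} \geq \alpha$. If $v$ is finite, then $v^{\omega^{j+1}} = (v^\omega)^{\omega^j} = \omega^{\omega^j}$, so the rank is $\delta_{i,j} < \alpha$.
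\end{proof}

\section{The model-checking problem}

\begin{theorem} \label{thm:main}
Let $(\B,g)$ be a scale, and let $\Mod$ be a $g$-polynomial set of modalities which realises $g$. The model-checking problem for $\HFL^\B_\Mod$ is decidable if and only if $\|g\| < \omega$ or $\|g\| \geq \eps$. Moreover, its restriction to sentences of order at most $k$ is
\begin{enumerate}
\item decidable if $k \geq 1$ and $\|g\| \geq \theta_k$;
\item undecidable, already on a fixed one-state coalgebra, if $k \geq 3$ and $\omega \leq \|g\| < \theta_{k-1}$.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq:core}, model checking reduces to deciding whether $\sem{\varphi}^g(s) = \top$ for a core sentence $\varphi$ of no greater order. Conversely, every one-state core sentence is an instance of model checking, once $\nx$ is replaced by the modality which realises $g$.

Suppose that $\|g\|$ is an ordinal $\alpha$. By Proposition~\ref{prop:rank},
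\[
\sem{\varphi}^g(s) = \top \quad \text{if and only if} \quad |\varphi|_s \geq \alpha.
\]
If $\alpha$ is finite, we decide this by evaluating $\varphi$ in the finite scale $\alpha+1$. If $\varphi$ has order at most $k$, where $k \geq 1$ and $\alpha \geq \theta_k$, then by Theorem~\ref{thm:gap} the condition is equivalent to $\sem{\varphi^*}^\id(s) = 1$, which is decidable. This algorithm does not depend on $k$, so it handles all sentences when $\alpha \geq \eps$. If $\omega \leq \alpha < \eps$, then $\alpha < \theta_{k-1}$ for some $k \geq 3$, and Theorem~\ref{thm:undecidable} applies to every such $k$.

Suppose that $\|g\| = \infty$, so that $\LFP(g) < \top$. If $g(\top) = \top$, let $c \coloneqq \LFP(g)$ and let $b$ be the identity on $\two$. Otherwise let $c \coloneqq g(\top)$ and let $b$ be constantly $0$. In both cases $c<\top$, and Lemma~\ref{lem:relation} applies to the relation $\{(1,\top)\} \cup \{(0,y) : y \leq c\}$ between $(\two,b)$ and $(\B,g)$. Hence $\sem{\varphi}^g(s) = \top$ if and only if $\sem{\varphi}^b(s) = 1$, which is decidable.
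\end{proof}

For the logic of Example~\ref{ex:trees}, this is the classification announced in the introduction. In particular, the instance over $\omega+1$ is undecidable at order $3$, whereas the instance over $\eps+1$ is decidable at all orders.

For decidability it is enough to bound the modalities by polynomials.

\begin{proposition} \label{prop:sufficient}
Let $(\B,g)$ and $(\B,g')$ be scales with $\|g\| < \infty$ and $\|g'\| \geq \eps$. Suppose that, from $\heartsuit \in \Mod$, a finite coalgebra $\S$ and a state $s$, one can compute a polynomial $p$ such that, for all $h_1, \dots, h_n$,
\[
p^g\big((h_i(t))_{i,t}\big) \leq \heartsuit^\S(h_1, \dots, h_n)(s) \leq p^{g'}\big((h_i(t))_{i,t}\big).
\]
Then the model-checking problem for $\HFL^\B_\Mod$ is decidable.
\end{proposition}
\begin{proof}
Form $\varphi^\S$ from these polynomials as before. The semantics is monotone in the interpretation of the modalities, so $\sem{\varphi^\S}^g \leq \sem{\varphi}^\B_\S \leq \sem{\varphi^\S}^{g'}$. If $|\varphi^\S|_s = \infty$, the lower bound is $\top$ at $s$. Otherwise the rank is below $\eps$ by Theorem~\ref{thm:gap}, so the upper bound is not $\top$ at $s$. The same theorem decides which case holds.
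\end{proof}

\begin{example}
Take $\alpha = \eps$ in Example~\ref{ex:trees}. Add a modality which measures size: it sends $(s_1,s_2)$ to $(h(s_1) \oplus h(s_2)) + 1$, and otherwise agrees with $\langle\mathtt{left}\rangle$. Here $\oplus$ is the natural sum of ordinals, and all values are capped at $\eps$. Let $g \coloneqq \suc_{\eps}$ and $g'(x) \coloneqq (x \oplus x)+1$. Then $(x \oplus y)+1$ lies between $g(x \lor y)$ and $g'(x \lor y)$. By induction $g'_\beta < \omega^{\beta+1}$ for all $\beta<\eps$, so $\|g'\| \geq \eps$. Model checking therefore remains decidable. \qed
\end{example}

The obstruction to decidability needs no assumption on the form of the modalities.

\begin{proposition} \label{prop:necessary}
Let $F$, $\B$ and $\Mod$ be arbitrary. Let $s$ be a state of a finite coalgebra $\S$, and let $f$ be the value in $\S$ of a closed formula $\chi$ of type $\bullet\to\bullet$. Suppose that there is a least ordinal $\alpha$ with $f_\alpha(s) = \top$, and that $\omega \leq \alpha < \eps$. Then model checking is undecidable, even with $\S$ and $s$ fixed.
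\end{proposition}
\begin{proof}
Replace $\nx$ by $\chi$ in a one-state core sentence $\varphi$. The value of the result in $\S$ is the value of $\varphi$ in the scale $(\B^S,f)$. By Proposition~\ref{prop:rank}, it is $\top$ at $s$ if and only if $|\varphi| \geq \alpha$. Now apply Theorem~\ref{thm:undecidable}.
\end{proof}

\section{Future work}

Theorem~\ref{thm:main} leaves some cases open when the order is fixed.

\begin{question}
In Example~\ref{ex:trees}, is model checking at order $k \geq 3$ decidable when $\theta_{k-1} \leq \alpha < \theta_k$? What happens at orders $k = 1, 2$ when $\omega \leq \alpha < \theta_k$?
\end{question}

Our reduction needs order $3$ because it passes a relation between names as an argument, and a name already has order $1$. We do not know whether order $2$ is decidable over $\omega+1$.

\begin{question}
Is there a similar classification for modalities built from several unrelated monotone maps?
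\end{question}

Propositions~\ref{prop:sufficient} and~\ref{prop:necessary} give a sufficient condition and a necessary condition in this setting. Closing the gap would require a replacement for Proposition~\ref{prop:rank}, since the values of sentences need no longer lie on a single chain.

\end{document}
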